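# Block Updates for DNN Training: Tight Complexity Bounds for Every Coordinate Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many optimizers for deep neural networks (DNNs) update only $k$ of the $n$ parameters per iteration. This saves work only if the iteration count grows by less than a factor $n/k$. Known lower bounds rule this out for randomly drawn blocks, but not for blocks chosen with knowledge of the gradient. In this study, we allow every randomized rule, with exact full gradients and unlimited computation. For quadratics of condition number $\kappa$, the optimal iteration count is $\Theta(\min\{n,(n/k)\sqrt\kappa\log(1/\varepsilon)\})$. For $\varepsilon$-stationary points of $L$-smooth nonconvex functions with initial gap $\Delta$, it is $\Theta((n/k)L\Delta/\varepsilon^2)$ in high dimension. Both bounds are tight up to absolute constants for every $k$. With fewer than $n/2$ iterations, the lower bounds also cover masked adaptive methods, low-rank updates, and arbitrary encodings of the update.

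## 1. Introduction

Modern networks often have far more parameters than training iterations, so it is tempting to work on a few parameters at a time. The SBAG algorithm of Liu et al. [1] does this by passing a randomly masked gradient to an adaptive optimizer. Other methods choose the block more carefully, using the largest partial derivatives [2], the accumulated error [3], or agreement with the momentum [4]. Still others replace sparse updates by low-rank ones [5].

These designs raise a common question. Can a good choice of blocks, combined with momentum and adaptive learning rates, reach a given accuracy with fewer coordinate updates than the best full-gradient method?

We show that in the worst case it cannot, with one exception: a method that runs for about $n$ iterations can learn a quadratic completely. We give the method the whole gradient for free and restrict only how the iterate may change. The contributions are the following.

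(i) For quadratics, we determine the optimal iteration count up to absolute constants, jointly in the dimension, block size, condition number, and accuracy. Bounds for smooth convex and Lipschitz convex functions follow.

(ii) For smooth nonconvex functions, we prove that $\Theta(nL\Delta/\varepsilon^2)$ coordinate changes are necessary and sufficient, with no limit on the number of gradient evaluations.

(iii) We isolate a single geometric condition under which both lower bounds hold for fewer than $n/2$ iterations. Sparse updates with momentum, SBAG with any masking rule, low-rank updates, and bit-limited updates all satisfy it.

Section 2 reviews earlier work, and Section 3 gives the background. Section 4 describes the methods covered. Section 5 proves the lower bounds, Section 6 compares them with upper bounds, and Section 7 concludes.

## 2. Related Work

For unrestricted first-order methods in high dimension, the optimal complexity is $\sqrt\kappa\log(1/\varepsilon)$ for strongly convex problems [6] and $L\Delta/\varepsilon^2$ for nonconvex problems [7]. These bounds apply to block methods but contain no factor $n/k$. Randomized matrix-vector lower bounds for linear systems appear in [8, 9].

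Lower bounds with the extra factor are known for coordinate methods that sample blocks independently of the objective [10–12]. Lower bounds for compressed communication similarly choose an unfavorable compressor [13, 14]. The hard functions in these arguments are chains that offer one useful new coordinate at a time. Random sampling usually misses that coordinate, whereas a method that sees the gradient finds it at once.

Greedy selection can be much faster than random selection on particular problems [2], and accelerated greedy methods have been developed [15]. Stich et al. [16] gave an example on which the steepest coordinate rule has no substantial advantage, but that result concerns one algorithm.

Another line of work limits what the method observes, for instance to one noisy partial derivative [17] or one function value [18–20]. Our methods observe all $n$ partial derivatives exactly, so those bounds do not apply.

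To our knowledge, the bounds below are the first with the factor $n/k$ for arbitrary selection rules. We use several existing ideas. Braverman et al. [8] showed that a Wishart matrix keeps a Wishart Schur complement under adaptive queries, and the first three parts of Lemma 2 are a form of that fact. Deift and Trogdon [21] analyzed conjugate gradients on this ensemble. The nonconvex proof hides directions by a random rotation, as in [7], and uses a sequence of saddle-like points reminiscent of [22]. The new ingredients are the progress bound of Lemma 3 and a nonconvex function that reveals each new direction only inside one small ball.

## 3. Preliminaries

### 3.1. The Optimization Problem

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ with infimum $f^*$. A *method* queries points $x_0=0,x_1,\dots,x_T$ and receives $f(x_t)$ and $\nabla f(x_t)$ exactly. Each query is a measurable function of the earlier answers and a random seed. The method finally outputs an arbitrary vector $\hat x$. Memory and computation are unlimited.

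We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_0$ for the number of nonzero entries, and $\mathbb R^S$ for the vectors supported on $S$. For subspaces $V\subseteq V'$, put $V'\ominus V=V'\cap V^\perp$. A superscript $+$ denotes the pseudoinverse, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants, and $n_0,\kappa_0$ are sufficiently large absolute constants. Throughout, $n\ge n_0$.

### 3.2. Relevant Definitions

**Definition 1.** The class $\mathcal Q(\kappa)$ consists of the functions $\frac12x^\top Ax-b^\top x$ with $A$ positive definite of condition number at most $\kappa$. The class $\mathcal S(L,\Delta)$ consists of the functions with $L$-Lipschitz gradient and $f(0)-f^*\le\Delta$.

**Definition 2.** A *$k$-block method* is a method with $\|x_t-x_{t-1}\|_0\le k$ for all $t$.

Fix $\theta=10^{-3}$ and $\eta=1/48$.

**Definition 3.** A *stage* is a run of consecutive iterations of the following kind. Before making the first query of the run, the method declares a new stage and fixes a set $\mathcal N$ of at most $e^{\theta n}$ unit vectors. This set may depend on everything seen so far. If $V$ and $V'$ are the spans of all queries made before the stage and by its end, then

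- $\dim(V'\ominus V)\le\theta n$, and
- every unit vector of $V'\ominus V$ is within distance $\eta$ of $\mathcal N$.

A method *has at most $J$ stages* if its iterations $1,\dots,T$ are always divided into at most $J$ stages.

Any single iteration forms a stage. We will see that about $n/k$ iterations of a $k$-block method also form only a constant number of stages.

We use three standard groups of facts.

**(F1)** The unit sphere of a $d$-dimensional subspace has an $\eta$-net of size at most $(1+2/\eta)^d$. If $v$ is uniform on this sphere and $\|u\|\le1$, then $\mathbb P(\langle u,v\rangle\ge t)\le e^{-dt^2/2}$. A 1-Lipschitz function of $v$ exceeds its mean by $t$ with probability at most $2e^{-cdt^2}$. See [23, 24].

**(F2)** Let $X$ be a $(d+h)\times d$ standard Gaussian matrix with $d,h\ge2$. Then
$$\mathbb P\big(\|X\|>\sqrt{d+h}+\sqrt d+t\big)\le e^{-t^2/2},\qquad \mathbb E\|X^+\|\le e\sqrt{d+h}/h;$$
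see [25, Section 10]. For fixed $r\ne0$, the ratio $\|r\|^2/r^\top(X^\top X)^{-1}r$ has law $\chi^2_{h+1}$. Indeed, after a rotation it is the squared distance from one column of $X$ to the span of the others.

**(F3)** If $H\ge d$, then $H$ real polynomials of degree at most two in $d$ variables realize at most $(8eH/d)^d$ sign vectors in $\{-1,1\}^H$ [26].

## 4. Block Algorithms and Assumptions

### 4.1. Algorithm Class

Each iteration has an integer cost $k_t\ge1$. We consider four types of update.

**(a) Sparse updates with momentum.** The iterate satisfies
$$x_t\in\operatorname{span}\{x_0,\dots,x_{t-1}\}+\mathbb R^{S_t},\qquad |S_t|\le k_t.$$
This includes every $k$-block method, and it permits free extrapolation from earlier iterates.

**(b) Masked adaptive updates.** The method forms $d_t=M_t\nabla f(x_{t-1})$, where $M_t$ is a diagonal 0–1 matrix with at most $k_t$ ones. It then sets
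$$x_{t,i}=\Phi_{t,i}(d_{1,i},\dots,d_{t,i})$$
for maps $\Phi_{t,i}$ fixed in advance. Masked Adam has this form, and so does SBAG on a box or on $\mathbb R^n$. All coordinates may move in every iteration.

**(c) Low-rank updates.** The iterate is an $n_1\times n_2$ matrix with $n=n_1n_2$, and $(n_1+n_2)\operatorname{rank}(x_t-x_{t-1})\le k_t$.

**(d) Encoded updates.** The method chooses a message $\mu_t\in\{0,1\}^{k_t}$ and sets $x_t=\Phi_t(\mu_1,\dots,\mu_t)$ for a decoder fixed in advance.

The maps $\Phi$ may depend on the seed. All other choices, including costs, blocks, and masks, may depend on all the full gradients seen so far.

### 4.2. Assumptions

**Assumption 1.** The method uses one of the types (a)–(d), and $\sum_tk_t\le N$ whatever answers it receives.

A method with random total cost is covered by stopping it before it exceeds the budget.

**Assumption 2.** The number of iterations satisfies $T+1\le n/2$.

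For quadratics, a restriction of this kind is necessary, since $n$ single-coordinate moves reveal the Hessian.

## 5. Convergence Analysis

We first convert cost into stages.

**Lemma 1.** *There is an absolute constant $\theta_0>0$ such that every method satisfying Assumption 1 has at most $1+N/(\theta_0n)$ stages.*

*Proof.* Let $K=\lfloor\theta_0n\rfloor$. A stage that begins at iteration $a$ continues through iteration $t$ as long as $k_{a+1}+\dots+k_t\le K$. The method chooses $k_t$ and $x_t$ before it sees the answer at $x_t$. Hence this rule is admissible, and $x_a$ is known when $\mathcal N$ is fixed.

If the next stage begins at $a'$, then $k_{a+1}+\dots+k_{a'}>\theta_0n$. This gives the stated count. A stage has at most $K+1\le\theta n$ iterations, which gives the dimension condition. It remains to construct $\mathcal N$. Let $P$ be the orthogonal projection onto $V^\perp$, so that $V'\ominus V=PV'$.

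For type (a), $V'\subseteq V+\mathbb Rx_a+\mathbb R^S$ for some $S$ of size $K$.

For type (b), let $\bar x_a,\dots,\bar x_{a+K}$ be the iterates that would result from $d_{a+1}=d_{a+2}=\dots=0$. They are known at the start of the stage. Within the stage, $x_t-\bar x_t$ is supported on the union of the masks after iteration $a$. Thus $V'\subseteq V+\operatorname{span}\{\bar x_t\}+\mathbb R^S$ with $|S|=K$.

For type (d), there are at most $4^K$ sequences of nonempty messages of total length at most $K$. Each determines the iterates of the stage.

In these three cases, $V'\subseteq V+E$, where $E$ belongs to a known list of at most $(en/K)^K$ subspaces of dimension at most $2K+1$. Taking an $\eta$-net of the unit sphere of each $PE$ gives
$$|\mathcal N|\le(en/K)^K\,97^{2K+1}\le e^{\theta n}\tag{1}$$
when $\theta_0$ is small enough.

For type (c), every vector of $PV'$ has the form $P(\lambda x_a+B_1B_2)$, where the matrix product has inner dimension $\lfloor K/(n_1+n_2)\rfloor$. This is a polynomial map of degree at most two in $d\le K+1$ variables.

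Suppose its image contains $p\ge2$ unit vectors at pairwise distances greater than $\eta$. A random hyperplane through the origin strictly separates a given pair with probability at least $\eta/\pi$. By a union bound, some $H=\lceil(2\pi/\eta)\log p\rceil$ hyperplanes avoid all $p$ vectors and separate all pairs. Either $H<d$, or (F3) gives $p\le(8eH/d)^d$. In both cases $\log p\le Cd$. A maximal separated set is therefore an $\eta$-net of size at most $e^{C(K+1)}\le e^{\theta n}$, again for small $\theta_0$. □

We now define the hard quadratic. Let $h$ be an integer with $900\le h\le n/100-1$, and let $X$ be an $(n+h)\times n$ standard Gaussian matrix. Put
$$f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A=X^\top X,\tag{2}$$
where $b$ is fixed and $\|b\|^2=h+1$.

Fix the seed of a method satisfying Assumption 2. Append $\hat x$ as a last query, forming its own stage. Apply Gram–Schmidt to the queries, skipping those already in the span, to get $q_1,q_2,\dots$. After the method stops, continue this sequence by a fixed rule up to index $n-2$.

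Let $V_j=\operatorname{span}\{q_1,\dots,q_j\}$, and let $P_j$ project onto $V_j^\perp$. The best error available in $V_j$ is
$$\delta_j=\min_{x\in V_j}f(x)-f^*.$$

**Lemma 2.** *There are scalars $s_j>0$ and vectors $g_j\perp V_j$ such that, with $\ell_j=s_jq_j+g_j$ and $\mathcal H_j=\sigma(\ell_1,\dots,\ell_j)$, the following hold.*

1. *The run up to and including the choice of the query producing $q_{j+1}$ is $\mathcal H_j$-measurable.*
2. *Given $\mathcal H_{j-1}$, we have $s_j^2\sim\chi^2_{n+h-j+1}$ and $g_j\sim N(0,P_j)$.*
3. *The matrix $A_j=A-\sum_{i\le j}\ell_i\ell_i^\top$ equals $X_j^\top X_j$, where, given $\mathcal H_j$, the matrix $X_j$ has $n+h-j$ independent $N(0,P_j)$ rows.*

*Moreover, define*
$$r_0=b,\qquad\gamma_j=\langle r_{j-1},q_j\rangle,\qquad r_j=r_{j-1}-\gamma_jq_j-\frac{\gamma_j}{s_j}g_j.\tag{3}$$
*Then $r_j\perp V_j$ and*
$$\delta_{j-1}-\delta_j=\frac{\gamma_j^2}{2s_j^2}.\tag{4}$$
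*Given $\mathcal H_j$, the variable $Y_j=\|r_j\|^2/(2\delta_j)$ has law $\chi^2_{h+1}$.*

*Proof.* We use induction, starting from $X_0=X$. Given $\mathcal H_{j-1}$, the direction $q_j$ is fixed. The vector $u=X_{j-1}q_j$ is standard Gaussian and independent of $X_{j-1}P_j$.

Put $s_j=\|u\|$. Multiply $X_{j-1}$ on the left by an orthogonal matrix that depends only on $u$ and sends $u$ to $s_je_1$. The first row becomes $(s_jq_j+g_j)^\top$, and the other rows form $X_j$. By rotation invariance, $g_j$ and the rows of $X_j$ are independent $N(0,P_j)$ vectors, independent of $u$. This proves parts 2 and 3.

For $x\in V_j$ we have $Ax=\sum_{i\le j}\ell_i\langle\ell_i,x\rangle$. All answers at points of $V_j$ are thus determined by $\mathcal H_j$, which proves part 1.

Recursion (3) gives $r_j\perp V_j$ and $b=r_j+\sum_{i\le j}(\gamma_i/s_i)\ell_i$. Completing squares,
$$f(x)=\frac12\sum_{i\le j}\Big(\langle\ell_i,x\rangle-\frac{\gamma_i}{s_i}\Big)^2-\sum_{i\le j}\frac{\gamma_i^2}{2s_i^2}+\Big(\frac12x^\top A_jx-r_j^\top x\Big).$$
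The last bracket depends only on $P_jx$. The matrix $(\langle\ell_i,q_{i'}\rangle)_{i,i'\le j}$ is triangular with positive diagonal. So, whatever $P_jx$ is, the component of $x$ in $V_j$ can be chosen to make the first sum vanish. Consequently,
$$\min_{V_j}f=-\sum_{i\le j}\frac{\gamma_i^2}{2s_i^2},\qquad\delta_j=\tfrac12r_j^\top A_j^+r_j.$$
The first identity gives (4). The vector $r_j$ is $\mathcal H_j$-measurable and, by (3), almost surely nonzero. The second identity and (F2), applied in $V_j^\perp$, give the law of $Y_j$. □

By (3), optimizing along a new direction replaces part of the residual with a fresh random vector. The next lemma shows that the same stage can recapture only a fraction of these fresh vectors.

**Lemma 3.** *With probability at least $1-e^{-cn}$, every stage that enlarges the span from $V_a$ to $V_{a'}$ satisfies*
$$\delta_{a'}\ge\delta_a\exp(-32Y_a/n).\tag{5}$$

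*Proof.* Let $w=\lfloor\theta n\rfloor$. For each fixed $a\le n/2$, let $Z_a$ be the matrix with columns $g_{a+1},\dots,g_{a+w}$. Let $\mathcal N_a$ be the set declared for the stage that produces $q_{a+1}$, or the empty set if there is no such stage. By Lemma 2, $\mathcal N_a$ is $\mathcal H_a$-measurable.

Let $u$ be an $\mathcal H_a$-measurable unit vector. For $j>a$, the variable $\langle u,g_j\rangle$ is, given $\mathcal H_{j-1}$, a centered Gaussian of variance at most one. Successive conditioning gives $\mathbb E[\exp(\|Z_a^\top u\|^2/4)\mid\mathcal H_a]\le2^{w/2}$. Hence
$$\mathbb P\big(\|Z_a^\top u\|^2>y\mid\mathcal H_a\big)\le2^{w/2}e^{-y/4}.\tag{6}$$

Apply (6) with $y=n/64$ to the vectors of $\mathcal N_a$. Apply it with $y=9n$ to a $1/2$-net of the whole unit sphere, of size at most $5^n$. Except with probability $e^{-cn}$, we obtain
$$\max_{u\in\mathcal N_a}\|Z_a^\top u\|\le\frac{\sqrt n}{8},\qquad\|Z_a\|\le6\sqrt n.\tag{7}$$

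For $j\le n/2$, the variable $s_j^2$ has at least $n/2$ degrees of freedom, while $Y_a$ has at most $n/100$. Chi-square tail bounds give
$$s_j\ge\frac{\sqrt n}{2},\qquad Y_a\le\frac n{32},\tag{8}$$
again except with probability $e^{-cn}$. After a union bound, we may assume (7) and (8) for all $a,j\le n/2$.

Consider a stage from $V_a$ to $V_{a'}$. For $a<j\le a'$, collect the $q_j$ and the $g_j$ as the columns of $Q$ and $Z$, the $\gamma_j$ in a vector $\gamma$, and the $s_j$ in a diagonal matrix $D$. The matrix $Z$ consists of some columns of $Z_a$. Definition 3 and (7) give
$$\|Q^\top Z\|=\max_{\substack{u\in V_{a'}\ominus V_a\\ \|u\|=1}}\|Z^\top u\|\le\frac{\sqrt n}8+6\eta\sqrt n=\frac{\sqrt n}4.$$

Summing (3) over the stage gives $r_{a'}=r_a-Q\gamma-ZD^{-1}\gamma$. Since $Q^\top r_{a'}=0$,
$$\gamma=Q^\top r_a-Q^\top ZD^{-1}\gamma.$$
By (8), $\|Q^\top ZD^{-1}\|\le1/2$, and therefore $\|\gamma\|\le2\|r_a\|$. Now (4) yields
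$$\delta_a-\delta_{a'}=\tfrac12\|D^{-1}\gamma\|^2\le\frac{8\|r_a\|^2}{n}=\frac{16Y_a}{n}\,\delta_a.$$
Finally, $16Y_a/n\le1/2$, and $1-t\ge e^{-2t}$ on $[0,1/2]$. □

**Theorem 1.** *Let $\kappa_0\le\kappa\le n^2$. There is a random quadratic $f$ with $f(0)=0$, whose law depends only on $n$ and $\kappa$, with the following property. For every method that satisfies Assumption 2 and has at most $J$ stages, with probability at least $0.9$,*
$$\kappa^{-1}I\preceq\nabla^2f\preceq I,\qquad\tfrac13\le f(0)-f^*\le1,$$
*and*
$$f(\hat x)-f^*\ge\exp\Big(-\frac{C(J+1)}{\sqrt\kappa}\Big)\big(f(0)-f^*\big).\tag{9}$$
*Under Assumption 1, one may take $J=1+N/(\theta_0n)$.*

*Proof.* Use (2) with $h=\lceil900n/\sqrt\kappa\rceil$. Then $h\ge900$ and $h+1\le902n/\sqrt\kappa\le n/100$.

Let $I_a$ indicate that $q_{a+1}$ is the first new direction of a stage. This indicator is $\mathcal H_a$-measurable, and $\sum_aI_a\le J+1$, counting the output. By Lemma 2,
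$$\mathbb E\sum_aI_aY_a\le(h+1)(J+1).$$
With probability at least $0.95$, the sum is at most twenty times this bound. Multiplying (5) over the stages then gives
$$f(\hat x)-f^*\ge\delta_0\exp\big(-640(h+1)(J+1)/n\big),$$
which implies (9).

Next, $\delta_0=(h+1)/(2Y_0)$. By Chebyshev's inequality, $\delta_0\in[1/3,1]$ except with probability $8/(h+1)<0.01$. By (F2) and Markov's inequality, $\|X\|\le3\sqrt n$ and $\|X^+\|\le300\sqrt n/h$, except with probability $0.01+e^{-cn}$. The spectrum of $A/(9n)$ then lies in
$$\big[(h/(900n))^2,\,1\big]\subseteq[1/\kappa,1].$$
The total failure probability is below $0.1$. Finally, replace $f(x)$ by $f(x/(3\sqrt n))$. Rescaling the queries changes neither spans nor stages. □

We turn to nonconvex functions. Let $v_1,\dots,v_m$ be orthonormal. For $B\subseteq[m]$, put $v_B=\sum_{i\in B}v_i$. For $B\ne[m]$, let $\nu(B)$ be the least index outside $B$.

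Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$, vanishes on $[2,\infty)$, and has $|\varphi'|\le2$. Set
$$\alpha=\frac1{100},\qquad\tau=\frac{\alpha}{4\sqrt m},\qquad\rho=10\sqrt m,\qquad\psi(t)=\int_0^t\min\{2(u-\tau)_+,1\}\,du,$$
and define
$$F(x)=\frac{\|x\|^2}2-\varphi\Big(\frac{\|x\|}\rho\Big)\sum_{i=1}^m\psi(\langle v_i,x\rangle)-\alpha\sum_{B\subsetneq[m]}\varphi\big(8\|x-v_B\|\big)\langle v_{\nu(B)},x\rangle.\tag{10}$$
We call the terms of the last sum *bumps*. Without them, every vertex $v_B$ would be stationary. The bump at $v_B$ points to the next missing direction, but it is visible only near $v_B$.

**Lemma 4.** *There is an absolute constant $L_0$ such that $F\in\mathcal S(L_0,m)$. Moreover, $\|\nabla F(x)\|>\alpha/2$ unless $\|x-v_{[m]}\|<1/8$.*

*Proof.* The bumps are supported on disjoint closed balls of radius $1/4$. Since $\langle v_{\nu(B)},x\rangle=\langle v_{\nu(B)},x-v_B\rangle$, the last term of (10) has absolute value at most $\alpha/4$, gradient norm at most $5\alpha$, and Hessian norm at most $C$.

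Let $\Psi(x)=\sum_i\psi(\langle v_i,x\rangle)$. Then $0\le\Psi(x)\le\sqrt m\|x\|$ and $\|\nabla\Psi\|\le\sqrt m$, and $\nabla\Psi$ is 2-Lipschitz. The cutoff $\varphi(\|x\|/\rho)$ vanishes for $\|x\|\ge2\rho$. Its gradient and Hessian have norms at most $2/\rho$ and $C/\rho^2$. By the product rule, the middle term of (10) has a $C$-Lipschitz gradient of norm at most $5\sqrt m$. Also, $F(0)=0$ and $F\ge-m/2-\alpha\ge-m$. This proves the first claim.

If $\|x\|\ge\rho$, the bumps vanish and $\|\nabla F(x)\|\ge5\sqrt m$. Suppose that $\|x\|<\rho$, and let $d$ be the distance from $x$ to the set of all vertices $v_B$. For every real $t$,
$$|t-\min\{2t_+,1\}|=\operatorname{dist}(t,\{0,1\}),\qquad|\psi'(t)-\min\{2t_+,1\}|\le2\tau.$$
Hence $\|x-\nabla\Psi(x)\|\ge d-2\tau\sqrt m=d-\alpha/2$. If $d\ge1/8$, this gives $\|\nabla F(x)\|\ge1/8-5.5\alpha>\alpha/2$.

It remains to consider $\|x-v_B\|<1/8$ with $B\ne[m]$. Put $y=\langle v_{\nu(B)},x\rangle$, so that $|y|<1/8$. Then
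$$\langle\nabla F(x),v_{\nu(B)}\rangle=y-\psi'(y)-\alpha\le\tau-\alpha<-\alpha/2.\qquad\square$$

**Theorem 2.** *Let $m=\lfloor\alpha^2L\Delta/(4L_0\varepsilon^2)\rfloor\ge2$, and suppose that $n\ge Cm^2\log n$. There is a random $f\in\mathcal S(L,\Delta)$ such that $\|\nabla f(\hat x)\|>\varepsilon$ with probability at least $0.9$ for every method of either of the following kinds:*

1. *it always satisfies $\sum_t\|x_t-x_{t-1}\|_0\le\theta_0n(m-1)$, with any number of iterations;*
2. *it satisfies Assumption 2 and has fewer than $m-1$ stages.*

*Proof.* Choose the orthonormal frame uniformly at random, and put
$$f(x)=\frac{L\lambda^2}{L_0}F(x/\lambda),\qquad\lambda=\frac{2L_0\varepsilon}{\alpha L}.$$
By Lemma 4, $f\in\mathcal S(L,\Delta)$. After rescaling, it suffices to show that a method run on $F$ is unlikely to output a point within $1/8$ of $v_{[m]}$. Fix its seed. Deleting iterations that do not move, we may assume $T\le nm$ in both cases.

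*A simulated oracle.* Obtain $F_j$ from (10) by keeping only the terms $\psi(\langle v_i,x\rangle)$ with $i\le j$ and the bumps with $B\subsetneq[j]$. Then $F_j$ depends only on $v_1,\dots,v_j$, and $F_m=F$.

The simulated oracle keeps a level $j$, initially 0. On a query $x$, it first raises the level by one if $j<m$ and $\|x-v_{[j]}\|\le1/4$. We call this a *promotion*. It then answers with the function of the current level. The query $x_0=0$ causes the first promotion.

Condition on the history at level $j$ and on $v_1,\dots,v_j$. Each $v_i$ with $i>j$ is then uniform on the unit sphere of $\{v_1,\dots,v_j\}^\perp$. Call a query or output $x$ chosen at level $j$ *bad* if $\|x\|\le2\rho$ and $|\langle v_i,x\rangle|\ge\tau$ for some $i>j$. By (F1), the probability of any bad point is at most
$$2m(nm+2)\exp\Big(-\frac{(n-m)\tau^2}{8\rho^2}\Big)\le2m(nm+2)e^{-cn/m^2}\le0.01.$$

At a query $x$ that is not bad, the simulated answer is the true one. For $\|x\|>2\rho$, both functions equal $\|x\|^2/2$ nearby. Otherwise, the terms $\psi(\langle v_i,\cdot\rangle)$ with $i>j$ vanish near $x$. So does every bump whose set $B$ contains an index above $j$, because then $\|x-v_B\|>1-\tau$. The only other bump missing from $F_j$ is the one at $v_{[j]}$. It either vanishes near $x$ or is included by the promotion.

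If the final level is below $m$ and the output is not bad, the output is not within $1/8$ of $v_{[m]}$. It therefore suffices to show that the simulated run is unlikely to contain $m$ promotions. If $x$ and $x'$ cause the promotions from levels $j$ and $j+1$, then
$$\|(x'-x)-v_{j+1}\|\le1/2.\tag{11}$$

*Case 1.* By the count in (1), the unit vectors with at most $\theta_0n$ nonzero entries have an $\eta$-net of size at most $e^{\theta n}$. By (F1), except with probability $me^{\theta n-n/18}$, every $v_i$ has inner product below $1/3$ with every net point. Every restriction of a $v_i$ to at most $\theta_0n$ coordinates then has norm below $1/3+\eta$. Its restriction to the remaining coordinates has norm above $1/2$.

Thus (11) forces $\|x'-x\|_0>\theta_0n$. A run with $m$ promotions would contain $m-1$ such moves over disjoint sets of iterations, which exceeds the budget.

*Case 2.* Consider a stage that begins at level $j<m$, with current span $V$ and declared set $\mathcal N$. Put $v=v_{j+1}$. Given the past,
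$$\mathbb E\|P_Vv\|^2\le\frac{n/2}{n-m}\le0.51,$$
where $P_V$ projects onto $V$. By (F1), except with probability $e^{-cn}$, we have $\|P_Vv\|^2\le0.6$ and $\langle u,v\rangle<1/3$ for all $u\in\mathcal N$. The span $V'$ at the end of the stage then satisfies
$$\|P_{V'}v\|^2\le0.6+(1/3+\eta)^2<3/4.$$
Two promotions in this stage would give $\operatorname{dist}(v,V')\le1/2$ by (11), a contradiction. By a union bound, every stage contains at most one promotion. Including the one at $x_0$, there are fewer than $m$ promotions. □

## 6. Performance Evaluation

We now compare the lower bounds with explicit methods. The comparison is theoretical.

### 6.1. Setup

The *complexity* of a task is the least $T$ for which some $k$-block method with $T$ iterations succeeds with probability at least $1/2$ on every function of the class.

Two baselines suffice. The *cyclic baseline* runs a full-gradient algorithm and reaches each of its query points in $\lceil n/k\rceil$ iterations, copying coordinates in a fixed order. The *interpolation baseline* queries $x_t=e_1+\dots+e_t$ for $t\le n$, which determines a quadratic exactly.

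### 6.2. Results

**Theorem 3.** *For all $1\le k\le n$, the following hold with absolute constants.*

*(i) Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. The complexity of achieving $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$ on $\mathcal Q(\kappa)$ is*
$$\Theta\Big(\min\Big\{n,\ \frac nk\sqrt\kappa\,\log\frac1\varepsilon\Big\}\Big).$$

*(ii) Let $L\Delta/\varepsilon^2\ge C$ and $n\ge C(L\Delta/\varepsilon^2)^2\log n$. The complexity of achieving $\|\nabla f(\hat x)\|\le\varepsilon$ on $\mathcal S(L,\Delta)$ is*
$$\Theta\Big(\frac nk\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$

*(iii) Consider convex functions with $L$-Lipschitz gradient and a minimizer of norm at most $R$, where $LR^2/\varepsilon\ge C$. The complexity of achieving $f(\hat x)-f^*\le\varepsilon$ is $\Theta\big((n/k)\sqrt{LR^2/\varepsilon}\big)$ whenever this quantity is at most $n$.*

*(iv) For $G$-Lipschitz convex functions with a minimizer of norm at most $R$, where $GR/\varepsilon\ge C$, the same goal has complexity $\Omega(\min\{n,(n/k)GR/\varepsilon\})$.*

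*Proof.* For the upper bounds, use the cyclic baseline with conjugate gradients in (i), gradient descent in (ii), and Nesterov's method in (iii). These need $O(\sqrt\kappa\log(1/\varepsilon))$, $O(L\Delta/\varepsilon^2)$, and $O(\sqrt{LR^2/\varepsilon})$ gradients, respectively [27, 28]. The interpolation baseline gives the bound $n$ in (i).

For the lower bound in (i), we may assume $T+1\le n/2$. Apply Theorem 1 with $\bar\kappa=\min\{\kappa,n^2\}$ and $N=kT$. The method succeeds on this random instance with probability at least $0.45$, so success and (9) occur together with positive probability. Therefore
$$2+\frac{kT}{\theta_0n}\ge c\sqrt{\bar\kappa}\log\frac1\varepsilon.$$
The right side is at least 4 when $\kappa_0$ and $n_0$ are large. Hence $T\ge c(n/k)\sqrt{\bar\kappa}\log(1/\varepsilon)$. If $\bar\kappa=n^2$, this is at least $cn$.

The lower bound in (ii) is case 1 of Theorem 2.

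For (iii) and (iv), let $f$ be the quadratic of Theorem 1. On the event in that theorem, strong convexity puts its minimizer within $\sqrt{2\kappa}$ of the origin. Use, respectively,
$$\tilde f(x)=\frac{LR^2}{2\kappa}f\Big(\frac{\sqrt{2\kappa}}Rx\Big),\qquad\kappa=\min\Big\{n^2,\frac{LR^2}{12\varepsilon}\Big\},$$
and
$$\tilde f(x)=\frac{GR}{\sqrt\kappa}\sqrt{2+f\Big(\frac{\sqrt{2\kappa}}Rx\Big)},\qquad\sqrt\kappa=\min\Big\{n,\frac{GR}{20\varepsilon}\Big\}.$$
The first function is convex and $L$-smooth. The second is the Euclidean norm of an affine map, so it is convex, and its Lipschitz constant is at most $G$. Both have a minimizer of norm at most $R$. Their oracle answers can be computed from those of $f$; we stop the method if $2+f\le0$, which does not happen on the event above.

In both cases, error at most $\varepsilon$ forces the initial gap of $f$ to be halved. For the first function, this holds because its initial gap is at least $2\varepsilon$. For the second, a remaining gap of $1/6$ in $f$ gives error at least $(\sqrt{13/6}-\sqrt2)GR/\sqrt\kappa>\varepsilon$. The argument for (i), with relative accuracy $1/2$, completes the proof. □

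By Lemma 1, all four lower bounds also hold for the update types (a)–(d) with average cost $k$ per iteration, under Assumption 2. In particular, replacing the random mask of SBAG by a greedy or learned mask cannot remove the factor $n/k$, whatever coordinatewise learning rates are used.

The results have three limitations. They are worst-case statements, and they leave room for savings on objectives with special structure. For nonquadratic convex functions, they do not determine the complexity beyond order $n$ iterations. Finally, we do not claim that (iv) is tight.

## 7. Conclusion

In this study, we determined the iteration complexity of block updates under arbitrary selection rules, for quadratics and for smooth nonconvex functions. In both settings, changing a small constant fraction of the coordinates is worth at most a constant number of optimal full-gradient steps, even when the method sees every gradient. The exception is a quadratic queried often enough to be learned. Otherwise, copying an optimal full-gradient method in cyclic order is optimal up to a constant. The main remaining question is the complexity of general smooth convex minimization with very small blocks.

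## Data Availability

No data were used in this study.
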